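# Understanding the Phase Transition of Heisenberg Models on Trees: An Edge-of-Chaos Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Pemantle and Steif conjectured in 1999 that the classical Heisenberg model on a tree has a phase transition exactly when it has a robust one. We prove this for spins on spheres of every dimension and for every locally finite tree, including the critical case. We also show that both properties are equivalent to the existence of a flow of finite cubic energy. The tree recursion resembles the mean-field map of Fourier neural operators. In both settings a spectral multiplier alternates with a pointwise nonlinearity, and the Jacobian at the constant fixed point predicts a threshold. The main step shows that the top eigenvalue of this Jacobian bounds the full nonlinear map, at any distance from the fixed point.

## 1 Introduction

The Heisenberg, or $O(N)$, model places a unit vector of $\mathbb R^N$ at each vertex of a graph and rewards alignment along edges with strength $J>0$. It has a *phase transition* if there is more than one Gibbs measure. On a tree $T$, the transition is called *robust* if an arbitrarily weak coupling to a distant aligned boundary is still felt at the root.

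Pemantle and Steif [1999] showed, for trees of bounded degree, that the threshold for a robust transition is $\operatorname{br}(T)\rho=1$. Here $\operatorname{br}(T)$ is the branching number and
$$\rho=I_{N/2}(J)/I_{N/2-1}(J)$$
is the correlation across one edge. They also showed that ordinary and robust transitions differ for Potts models with at least three states, and conjectured that they agree for Heisenberg models. The difficulty is to exclude that a strong, possibly frustrated, boundary condition sustains order while all small perturbations die out. To our knowledge, the conjecture has remained open.

The tree recursion resembles the one in the analysis of deep Fourier neural operators (FNOs) by Koshizuka et al. [2024], with tree depth in place of network depth. We measure a signal by a seminorm adapted to the leading eigenfunctions of the Jacobian at the constant fixed point. One layer contracts this seminorm at least at the linearized rate, with an additional cubic gain. A mode-by-mode expansion gives a matching lower bound. Together they yield the following result for all $N\ge2$ (Theorem 3.5):
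$$\text{phase transition}\iff\text{robust phase transition}\iff\sum_{v\neq o}\rho^{-2|v|}\theta(v)^3<\infty\ \text{ for some unit flow }\theta .$$

## 2 Background

### 2.1 Spin Models on Trees

For the Ising model, Lyons [1989] located the transition at $\operatorname{br}(T)\tanh J=1$. Pemantle and Peres [2010] decided the critical case by a nonlinear capacity. Both proofs use a recursion for one real number per vertex. Our criterion is that of Pemantle and Peres with $\rho$ in place of $\tanh J$, and the passage from a scalar recursion to a capacity in Appendix C is their idea.

For $N\ge2$ the recursion acts on functions on a sphere. When $N=2$, correlation inequalities control the subcritical region [Messager et al., 1978; Lieb, 1980; Rivasseau, 1980]. They rely on features of the circle, such as the inequality of Ginibre [1970], that are not available for general $N$. Mean-field bounds hold for every $N$ [Aizenman and Simon, 1980], but they do not reach the threshold of the tree. Our argument uses none of these inequalities.

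Our main estimate is a two-point maximum principle, in the tradition of Ishii and Lions [1990] and Andrews and Clutterbuck [2013]. Its probabilistic counterpart is reflection coupling [Lindvall and Rogers, 1986], which Conforti [2023] applied to Hamilton–Jacobi–Bellman equations. The additional ingredient here is to let the mirror both rotate and move away from the origin, which makes an exact barrier available.

### 2.2 Mean-field Theory for Fourier Neural Operators

In a wide random network, the covariance of the hidden representations evolves by a deterministic map [Poole et al., 2016; Schoenholz et al., 2017]. Koshizuka et al. [2024] found that for the FNO this map is a pointwise nonlinearity followed by a Fourier multiplier. They linearized it at the spatially constant fixed point and diagonalized the Jacobian. The network is *ordered* if this fixed point is stable and *chaotic* if it is unstable. The boundary between the two is the *edge of chaos*.

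To see the connection with trees, take a shift-invariant covariance $\Sigma$ of unit variance on the circle, no bias, and a normalized Hermite activation of degree $b$. Their map then truncates the Fourier series of $\Sigma^b$. Now give mode $k$ the weight variance $I_k(J)/I_0(J)$ instead of truncating, and renormalize each layer. The result is exactly the recursion of the $O(2)$ model on the $b$-ary tree with aligned boundary spins.

In this correspondence, the ordered network is the spin system that forgets its boundary. The linearized threshold is the one that Pemantle and Steif found for robust transitions. Their conjecture therefore asks whether the edge of chaos is a global threshold.

## 3 A mean-field theory for Heisenberg models on trees

Section 3.1 fixes the model. Section 3.2 bounds a single layer from both sides, and Section 3.3 derives the criterion. The proofs of the theorems are in Appendices A–C.

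### 3.1 Problem setting

Fix $N\ge2$ and $J>0$. Let $S$ be the unit sphere of $\mathbb R^N$. Integrals over $S$ are taken against the uniform probability measure.

Let $T$ be an infinite, locally finite tree with root $o$. Write $|v|$ for the depth of $v$, and $v\to w$ if $w$ is a child of $v$. Finite branches integrate out to constants, so we assume that every vertex has a child. The Gibbs weight of a spin configuration is $\prod_{v\to w}e^{Js_v\cdot s_w}$.

A *cutset* $\Pi$ is a finite set of non-root vertices that meets every ray from $o$ exactly once. Fix spins $\tau_v\in S$ for $v\in\Pi$, and give the edges entering $\Pi$ a strength $J'\in(0,J]$. Let $p^{\tau}_{\Pi,J'}$ be the resulting density of the root spin. We write $\tau=+$ if all $\tau_v=e_1$. Following Pemantle and Steif, there is a *robust phase transition* if
$$\inf_\Pi\|p^{+}_{\Pi,J'}-1\|_\infty>0\qquad\text{for every }J'\in(0,J].$$

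One edge acts by the operators
$$Kf(x)=\frac{\int e^{Jx\cdot y}f(y)\,dy}{\int e^{Jy_1}\,dy},\qquad \mathcal TU=\log K(e^U).$$

We use the following classical facts [Watson, 1944]. Put $\nu=N/2-1$. By the Funk–Hecke formula, $K$ multiplies spherical harmonics of degree $k$ by $\rho_k=I_{\nu+k}(J)/I_\nu(J)$. These satisfy $1=\rho_0>\rho_1>\rho_2>\dots>0$, with $\rho_1=\rho$.

The function $V_0(z)=\log\int e^{z\cdot y}dy$ has gradient $\kappa(|z|)z$, where
$$\kappa(r)=\frac{\varrho(r)}r=\sum_{i\ge1}\frac{2}{r^2+j_{\nu,i}^2},\qquad \varrho(r)=\frac{I_{\nu+1}(r)}{I_\nu(r)},\tag{1}$$
and $j_{\nu,i}$ are the positive zeros of the Bessel function of order $\nu$. Thus $\kappa'(r)/r$ extends to a continuous negative function on $[0,\infty)$. Also $\varrho'>0$, since it is a variance, and $\varrho(r)\to1$ as $r\to\infty$.

The identity $\Delta e^{V_0}=e^{V_0}$ reads $N\kappa+r\kappa'+\varrho^2=1$, and the Bessel recurrence gives $\rho_2=1-N\kappa(J)$. Hence
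$$\rho^2-\rho_2=-J\kappa'(J)>0.\tag{2}$$

### 3.2 Signal propagation through one layer

**Lemma 3.1 (Iterated map).** *Set $U_v(x)=J'x\cdot\tau_v$ for $v\in\Pi$, and*
$$U_v=\mathcal T\Big(\sum_{v\to w}U_w\Big)\tag{3}$$
*for $v$ strictly between $o$ and $\Pi$. Then $p^\tau_{\Pi,J'}$ is proportional to $\exp\sum_{o\to w}U_w$.*

This follows by integrating out the spins from $\Pi$ towards the root.

Constants are fixed by $\mathcal T$, and the Jacobian of $\mathcal T$ at a constant is $K$. Modulo constants, its leading eigenfunctions are the linear functions, with eigenvalue $\rho$. We therefore compare the increments of a signal with those of linear functions, using
$$[U]=\sup_{x\ne x'}\frac{|U(x)-U(x')|}{|x-x'|}.$$
The distance here is the Euclidean one in $\mathbb R^N$, not the geodesic one. For $c>0$, define the increasing function
$$\varphi_c(x)=\frac{\rho x}{\sqrt{1+cx^2}},\qquad x\ge0 .$$

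**Theorem 3.2 (Global contraction).** *Every Lipschitz function $U\colon S\to\mathbb R$ satisfies*
$$[\mathcal TU]\le\rho\,[U].$$
*Moreover, there is $c=c(N,J)>0$ such that $[\mathcal TU]\le\varphi_c([U])$ for all such $U$.*

No smallness or symmetry of $U$ is assumed. The factor $\rho$ is optimal, as $U=\varepsilon y_1$ shows when $\varepsilon\to0$.

For the opposite bound we follow the first mode and the magnetization,
$$a(U)=N\int y_1U,\qquad m(U)=\frac{\int y_1e^U}{\int e^U}.$$

**Theorem 3.3 (Persistence of the first mode).** *There are constants $c,C>0$, depending only on $N$ and $J$, and a class $\mathcal A$ of continuous functions with the following properties. The class contains $hy_1$ for all $h\ge0$ and is closed under addition and under $\mathcal T$. Every $U\in\mathcal A$ satisfies $a(U)\ge0$ and*
$$a(\mathcal TU)\ge\varphi_C(a(U)),\qquad m(U)\ge c\min\{a(U),1\}.$$

The constants in both theorems can be chosen uniformly for $J$ in compact subsets of $(0,\infty)$.

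### 3.3 Requirements for a phase transition

A *unit flow* is a function $\theta\ge0$ on the vertices with $\theta(o)=1$ and $\theta(v)=\sum_{v\to w}\theta(w)$. Let $T_\Pi$ consist of $\Pi$ and the non-root ancestors of its vertices, and put
$$\operatorname{cap}(\Pi)=\Big(\min_\theta\sum_{v\in T_\Pi}\rho^{-2|v|}\theta(v)^3\Big)^{-1/2}.$$

The next theorem shows that, up to constants, no boundary condition has more influence than a weakly coupled aligned one.

**Theorem 3.4 (Boundary influence).** *There are $C=C(N,J)$ and $c=c(N,J,J')>0$ such that, for every tree, cutset and boundary condition,*
$$[\log p^\tau_{\Pi,J'}]\le C\operatorname{cap}(\Pi),\qquad \int y_1\,p^+_{\Pi,J'}\ge c\min\{\operatorname{cap}(\Pi),1\}.$$

**Theorem 3.5 (Phase transition).** *For every $N\ge2$, $J>0$ and $T$, the following are equivalent.*

1. *There is more than one Gibbs measure.*
2. *There is a robust phase transition.*
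3. *Some unit flow has finite energy $\sum_{v\ne o}\rho^{-2|v|}\theta(v)^3$.*

The equivalence of 1 and 2 is the conjecture of Pemantle and Steif. Condition 3 shows that $N$ and $J$ matter only through the eigenvalue $\rho$.

## 4 Examples

**General trees.** Recall that $\operatorname{br}(T)=\inf\{\beta:\inf_\Pi\sum_{v\in\Pi}\beta^{-|v|}=0\}$ [Lyons, 1990]. Hölder's inequality on $\Pi$ gives $\operatorname{cap}(\Pi)\le\sum_{v\in\Pi}\rho^{|v|}$. Hence the Gibbs measure is unique if $\operatorname{br}(T)\rho<1$.

If $1/\rho<\beta<\operatorname{br}(T)$, the max-flow min-cut theorem provides a unit flow with $\theta(v)=O(\beta^{-|v|})$. This flow has finite energy, so uniqueness fails if $\operatorname{br}(T)\rho>1$.

**Regular trees.** Suppose every vertex has $b\ge2$ children, and let $\chi=b\rho$. By convexity the uniform flow is optimal. The $n$-th level $\Pi_n$ therefore has
$$\operatorname{cap}(\Pi_n)=\Big(\sum_{k=1}^n\chi^{-2k}\Big)^{-1/2}.$$
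The Gibbs measure is unique if and only if $\chi\le1$. For $N=3$ this reads $\coth J-1/J\le1/b$.

The largest root magnetization that a boundary at depth $n$ can produce has order $\chi^n$ when $\chi<1$, and order $n^{-1/2}$ when $\chi=1$. For $\chi$ slightly above $1$ and $n\to\infty$, it has order $\sqrt{\chi-1}$. In particular, the transition is continuous.

**Critical trees.** On a spherically symmetric tree, condition 3 becomes $\sum_n(\rho^n|\Pi_n|)^{-2}<\infty$. If $|\Pi_n|\asymp\rho^{-n}n^\alpha$, there is a phase transition exactly when $\alpha>1/2$. Both behaviors thus occur at $\operatorname{br}(T)\rho=1$.

## 5 Conclusion

For Heisenberg models on trees, the Jacobian at the constant fixed point determines the true threshold, and the cubic correction decides the critical case. This proves the Pemantle–Steif conjecture and extends the Ising capacity criterion to spins of every dimension.

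The argument has two limitations. It uses a differential equation specific to the interaction $e^{Jx\cdot y}$, and it uses the absence of cycles in (3). We do not know whether $(\Delta-1)\rho<1$ implies uniqueness on every graph of maximum degree $\Delta$.

## A Proof of Theorem 3.2

Let $L=[U]$. We may assume $L>0$. Extend $\mathcal TU$ to $\mathbb R^N$ by
$$V(z)=\log\int e^{z\cdot y+U(y)}\,dy,$$
so that $\mathcal TU(x)=V(Jx)+\text{const}$. Since $|y|=1$,
$$\Delta V+|\nabla V|^2=1,\qquad |\nabla V|\le1.\tag{4}$$

Write $z=(t,\zeta)\in\mathbb R\times\mathbb R^{N-1}$ with $t\ge0$, and put $\bar z=(-t,\zeta)$ and $r=|z|$. For $Q\in O(N)$ and $\lambda\ge0$, define
$$W(Q,\lambda,z)=V\big(Q(\lambda e_1+z)\big)-V\big(Q(\lambda e_1+\bar z)\big),\qquad \ell=L+\lambda .$$
Thus $W$ is the increment of $V$ across a mirror at distance $\lambda$ from the origin. Any two points $x,x'\in S$ can be written as $Qz/J$ and $Q\bar z/J$ with $r=J$. Then
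$$\mathcal TU(x)-\mathcal TU(x')=W(Q,0,z),\qquad |x-x'|=2t/J.\tag{5}$$

Given $R,\Lambda>0$, let
$$\Omega=\{(\lambda,z):0\le\lambda\le\Lambda,\ t\ge0,\ r\le R\}.$$
Let $\Gamma$ be the part of $\Omega$ where $t=0$, $r=R$ or $\lambda=\Lambda$. No condition will be imposed on the face $\lambda=0$. Below, $\nabla$ and $\Delta$ act in $z$.

Call a smooth function $D$ on $\Omega$ a *barrier* if, on $\Omega\setminus\Gamma$,
$$z\cdot\nabla D\ge0\quad\text{and}\quad \mathcal ND:=\Delta D+\frac{(\partial_\lambda D)\,(z\cdot\nabla D)-\lambda|\nabla_\zeta D|^2}{t}<0 .$$
Lemma A.1 below shows that a barrier which dominates $W$ on $\Gamma$ dominates it on $\Omega$. Lemma A.2 gives the crude bounds $W\le2t$ and $W\le2t\ell/r$.

**Step 1: the linear bound.** Put $B=2\partial_1V_0=2t\kappa(r)$ and $\mathcal L=\Delta+2\kappa\,z\cdot\nabla$. Differentiating (4) for $V_0$ gives $\mathcal LB=0$. Consequently,
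$$z\cdot\nabla B=2t\varrho'(r),\qquad \Delta B=-4t\,\kappa(r)\varrho'(r).$$

Take $1<\gamma<\alpha$ and
$$D(\lambda,z)=\gamma\ell B(\alpha z)=2t\ell\,\frac{\gamma\varrho(\alpha r)}{r}.$$
Then $z\cdot\nabla D\ge0$. Dropping the last term of $\mathcal N$, we get, for $t>0$,
$$\mathcal ND\le\big(-4\gamma\alpha^3+4\gamma^2\alpha^2\big)\,\ell t\,\kappa(\alpha r)\varrho'(\alpha r)<0 .$$
So $D$ is a barrier.

Take any $R$ with $\gamma\varrho(\alpha R)\ge1$ and any $\Lambda\ge1/\kappa(\alpha R)$. We have $D=W=0$ where $t=0$, $D\ge2t\ell/r$ where $r=R$, and $D\ge2t$ where $\lambda=\Lambda$. Lemmas A.2 and A.1 give $W\le D$ on $\Omega$.

Both $R$ and $\Lambda$ can be arbitrarily large. Letting $\alpha,\gamma\downarrow1$, we obtain
$$W(Q,\lambda,z)\le\ell B(z)\qquad\text{for all }Q,\ \lambda\ge0,\ t\ge0.\tag{6}$$
By (5), the case $\lambda=0$, $r=J$ is $[\mathcal TU]\le\rho L$.

**Step 2: an auxiliary function.** Now fix any $R>J$ and put $\Lambda=2/\kappa(R)$. For $A\ge0$, let
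$$\psi=(R^2-r^2)^2(1+A|\zeta|^2),\qquad G=\frac{\mathcal L(t\psi)}t=\Delta\psi+\frac{2\partial_t\psi}{t}+2\kappa(\psi+z\cdot\nabla\psi).$$
Since $\psi$ is a polynomial that is even in $t$, the function $G$ is continuous on $\{r\le R\}$.

On the sphere $r=R$ we have $G=8R^2(1+A|\zeta|^2)>0$. On the axis $\zeta=0$ we have
$$G=G|_{A=0}+2(N-1)A(R^2-r^2)^2,$$
and $G|_{A=0}$ is positive near $r=R$. As $N\ge2$, we can fix $A$ so large that $G>0$ on the whole axis segment.

Thus $G>0$ wherever $\psi$ or $\zeta$ vanishes. By compactness there is $A_1>0$ with
$$G+A_1\psi>0\quad\text{and}\quad G+A_1|\zeta|^2>0\qquad\text{on }\{r\le R\}.\tag{7}$$

**Step 3: the cubic gain.** Suppose $L\le\Lambda$. For constants $\beta,\varepsilon>0$ to be chosen, put
$$D=\ell B-\varepsilon\,\eta(\lambda)\,t\psi,\qquad \eta=\ell^3e^{-\beta L/\ell}.$$
On $\Omega$ we have $\eta\le\ell^3\le4\Lambda^2\ell$ and $\ell\eta'=(3+\beta L/\ell)\eta$. Differentiation gives
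$$z\cdot\nabla D=t\big(2\ell\varrho'-\varepsilon\eta(\psi+z\cdot\nabla\psi)\big),\qquad \nabla_\zeta D=t\Big(2\ell\frac{\kappa'}{r}\zeta-\varepsilon\eta\nabla_\zeta\psi\Big).$$

The functions $\varrho'$ and $-\kappa'/r$ have positive minima on $[0,R]$, and $|\nabla_\zeta\psi|=O(|\zeta|)$. Hence there are $c_1,\varepsilon_0>0$, depending only on $N$ and $R$, such that for $\varepsilon\le\varepsilon_0$,
$$z\cdot\nabla D\ge c_1\ell t,\qquad |\nabla_\zeta D|^2\ge c_1\ell^2t^2|\zeta|^2,\qquad \varepsilon\eta\psi\le2 .$$

Since $\partial_\lambda D/t=2\kappa-\varepsilon\eta'\psi$ and $\mathcal LD=-\varepsilon\eta tG$, it follows that
$$\frac{\mathcal ND}{t}\le-\varepsilon\eta G-c_1\varepsilon\,\ell\eta'\psi-c_1\lambda\ell^2|\zeta|^2 .$$
Choose $\beta=2A_1/c_1$ and $\varepsilon=\min\{\varepsilon_0,c_1/(2A_1)\}$.

- If $\lambda\le L$, then $\ell\eta'\ge\beta\eta/2$, so the right side is at most $-\varepsilon\eta(G+A_1\psi)$.
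- If $\lambda\ge L$, then $\lambda\ell^2\ge\eta/2$, so the right side is at most $-\varepsilon\eta(G+A_1|\zeta|^2)$.

By (7), $D$ is a barrier.

We check the boundary values. Where $t=0$ or $r=R$, we have $D=\ell B\ge W$ by (6). Where $\lambda=\Lambda$, we have $D\ge4t-2t\ge W$. Lemma A.1 and (5) now give
$$[\mathcal TU]\le\rho L-c_2L^3,\qquad c_2=\tfrac12\varepsilon e^{-\beta}J(R^2-J^2)^2 .$$

Let $c=\min\{2c_2/\rho,\,3/\Lambda^2\}$. For $L\le\Lambda$, the inequality $(1+x)^{-1/2}\ge1-x/2$ gives $\rho L-c_2L^3\le\varphi_c(L)$. For $L>\Lambda$, we use (4) and $\rho\Lambda\ge2J$ to get
$$[\mathcal TU]\le J\le\varphi_c(\Lambda)\le\varphi_c(L).$$
A single $R$ serves for all $J$ in a compact set, so $c$ is locally uniform in $J$. ∎

**Lemma A.1 (Comparison).** *If $D$ is a barrier and $W\le D$ on $O(N)\times\Gamma$, then $W\le D$ on $O(N)\times\Omega$.*

*Proof.* Otherwise $W-D$ attains a positive maximum at a point with $t>0$, $r<R$ and $0\le\lambda<\Lambda$. Replacing $U$ by $U\circ Q$, we may assume that $Q=I$ there. Write
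$$\nabla V(\lambda e_1+z)=p=(p_1,p'),\qquad \nabla V(\lambda e_1+\bar z)=q=(q_1,q').$$

Varying $z$ gives
$$p_1+q_1=\partial_tD,\qquad p'-q'=\nabla_\zeta D,\qquad \Delta W\le\Delta D .$$Increasing $\lambda$, which is allowed also at $\lambda=0$, gives
$$p_1-q_1\le\partial_\lambda D.$$
Varying $Q$ by rotations in the planes spanned by $e_1$ and $e_j$, for $2\le j\le N$, gives
$$(\lambda+t)p'-p_1\zeta=(\lambda-t)q'-q_1\zeta .$$
Equivalently, $t(p'+q')=(p_1-q_1)\zeta-\lambda\nabla_\zeta D$. Therefore
$$|p|^2-|q|^2=(p_1-q_1)\partial_tD+(p'+q')\cdot\nabla_\zeta D=\frac{(p_1-q_1)\,(z\cdot\nabla D)-\lambda|\nabla_\zeta D|^2}{t}.$$

Subtracting the equations (4) at the two points gives $\Delta W+|p|^2-|q|^2=0$. Since $z\cdot\nabla D\ge0$, the left side is at most $\mathcal ND$, which is negative. This is a contradiction. ∎

**Lemma A.2 (Crude bounds).** *We have $W\le2t$, and $W\le2t\ell/r$ for $r>0$.*

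*Proof.* The first bound follows from $|\nabla V|\le1$.

For the second, put $\tilde U(y)=\lambda y_1+U(Qy)$, so that $[\tilde U]\le\ell$. There is a rotation $O$ in a two-dimensional plane with $O\bar z=z$. It moves every unit vector by at most $|z-\bar z|/r=2t/r$. Hence
$$\int e^{z\cdot y+\tilde U(y)}dy=\int e^{\bar z\cdot y+\tilde U(Oy)}dy\le e^{2t\ell/r}\int e^{\bar z\cdot y+\tilde U(y)}dy .$$
Taking logarithms proves the claim. ∎

## B Proof of Theorem 3.3

Let $\mathcal M$ be the cone of continuous functions on $S$ that are nondecreasing functions of $y_1$. For $U\in\mathcal M$ we have $a(U)\ge0$, and we write
$$U=\int U+a(U)y_1+U^\perp,\qquad \delta(U)=\|U^\perp\|_2 .$$
The remainder $U^\perp$ contains only harmonics of degree at least two. Also $\delta(U)\le\operatorname{osc}U:=\max U-\min U$. All constants below depend only on $N$ and $J$, locally uniformly in $J$.

**Step 1: $\mathcal T$ preserves $\mathcal M$.** Let $f\in\mathcal M$, and let $x\neq x'$ be points of $S$ with $x_1\ge x_1'$. Let $y\mapsto y^*$ be the reflection that exchanges $x$ and $x'$. Up to a positive factor,
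$$Kf(x)-Kf(x')=\int_{y\cdot(x-x')>0}\big(e^{Jx\cdot y}-e^{Jx'\cdot y}\big)\big(f(y)-f(y^*)\big)\,dy .$$
On this hemisphere $y-y^*$ is a positive multiple of $x-x'$, so both factors are nonnegative. Hence $K$, and therefore $\mathcal T$, preserves $\mathcal M$.

**Step 2: the first mode controls the oscillation.** Let $U\in\mathcal M$ and $f=e^U/\int e^U$. Let $f_0$ be the value of $f$ on the equator. Chebyshev's integral inequality on each hemisphere gives
$$m(U)=\int|y_1|\,|f-f_0|\ge\Big(\int|y_1|\Big)\|f-f_0\|_1\ge\frac12\Big(\int|y_1|\Big)\|f-1\|_1 .$$
The kernel of $K$ takes values in $[e^{-2J},e^{2J}]$, and so does $Kf$. Hence $\operatorname{osc}\mathcal TU\le2e^{4J}\|f-1\|_1$.

The same bounds show that $\log Kf-e^{-2J}Kf\in\mathcal M$. Therefore
$$a(\mathcal TU)\ge e^{-2J}a(Kf)=e^{-2J}N\rho\,m(U).\tag{8}$$
Combining these estimates, we find $C_1\ge2$ with
$$\operatorname{osc}\mathcal TU\le C_1a(\mathcal TU)\qquad\text{for all }U\in\mathcal M.\tag{9}$$

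**Step 3: expansion at the fixed point.** Suppose that $U\in\mathcal M$ satisfies $\operatorname{osc}U\le C_1a$, where $a=a(U)$. Write $\delta=\delta(U)$. Adding a constant, we may assume $\int U=0$. For $a\le1$, Taylor expansion gives, in the supremum norm,
$$\mathcal TU=KU+H(U)+O(a^3),\qquad H(U)=\tfrac12\big(K(U^2)-(KU)^2\big).$$
The function $H(ay_1)$ is even, hence orthogonal to $y_1$. Moreover $\|H(U)-H(ay_1)\|_2=O(a\delta)$. Consequently, for some $C_2$,
$$|a(\mathcal TU)-\rho a|\le C_2(a\delta+a^3),\qquad \delta(\mathcal TU)\le\rho_2\delta+C_2a^2,\qquad \Big|m(U)-\frac aN\Big|\le C_2a^2.\tag{10}$$

By (2), we can fix $\vartheta$ with $\rho_2<\vartheta<\rho^2$. Since $\delta\le C_1a$, there is $a_0\in(0,1]$ such that
$$a(\mathcal TU)\ge\sqrt\vartheta\,a\quad\text{and}\quad m(U)\ge\frac a{2N}\qquad\text{if }a\le a_0.\tag{11}$$

The function $s\mapsto m(sU)$ is nondecreasing, because its derivative is the covariance of two nondecreasing functions of $y_1$. Applying (11) to $a_0U/a$ and then using (8), we find $c_0>0$ with
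$$m(U)\ge\frac{a_0}{2N}\quad\text{and}\quad a(\mathcal TU)\ge c_0\qquad\text{if }a\ge a_0.\tag{12}$$

**Step 4: the invariant class.** Put $C_3=\max\{C_2/(\vartheta-\rho_2),\,C_1/c_0\}$ and
$$\mathcal A=\{U\in\mathcal M:\ \operatorname{osc}U\le C_1a(U),\ \ \delta(U)\le C_3a(U)^2\}.$$
This class contains $hy_1$ for $h\ge0$. It is closed under addition, since $a$ is additive and nonnegative while $\operatorname{osc}$ and $\delta$ are subadditive.

Let $U\in\mathcal A$. By Step 1 and (9), only the last condition needs checking for $\mathcal TU$. If $a\le a_0$, then (10) and (11) give
$$\delta(\mathcal TU)\le(\rho_2C_3+C_2)a^2\le C_3\vartheta a^2\le C_3a(\mathcal TU)^2 .$$
If $a\ge a_0$, then (9) and (12) give $\delta(\mathcal TU)\le C_1a(\mathcal TU)\le C_3a(\mathcal TU)^2$. Thus $\mathcal TU\in\mathcal A$.

The lower bound on $m(U)$ is contained in (11) and (12). Finally, for $U\in\mathcal A$ with $a\le1$, (10) gives
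$$a(\mathcal TU)\ge\rho a-C_2(C_3+1)a^3 .$$
Hence $a(\mathcal TU)\ge\varphi_C(a)$ on some interval $0\le a\le a_1$, for some $C$ and $a_1>0$. For $a\ge a_1$, (11) and (12) bound $a(\mathcal TU)$ below by a positive constant. Since $\varphi_C$ decreases in $C$ and is at most $\rho/\sqrt C$, increasing $C$ covers this range as well. ∎

## C Proofs of Theorems 3.4 and 3.5

*Proof of Theorem 3.4.* Define $Y_v=\rho$ for $v\in\Pi$, and $Y_v=\varphi_1(\sum_{v\to w}Y_w)$ for the other $v\in T_\Pi$. We first show that
$$\operatorname{cap}(\Pi)=\sum_{o\to w}Y_w.\tag{13}$$

Let $E_v$ be the least energy of a unit flow from $v$ to $\Pi$, with depth measured from $v$. Thus $E_v=0$ on $\Pi$. Splitting the flow among the children gives
$$E_v=\min_{\theta_w\ge0,\ \sum\theta_w=1}\ \sum_{v\to w}\theta_w^3\,\frac{1+E_w}{\rho^2}=\Big(\sum_{v\to w}\frac{\rho}{\sqrt{1+E_w}}\Big)^{-2}.$$
By induction $Y_v=\rho/\sqrt{1+E_v}$, which proves (13).

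We use the scaling identity $\varphi_c(\gamma x)=\gamma\varphi_{c\gamma^2}(x)$. Let $c$ be the constant of Theorem 3.2, and put $\gamma=\max\{c^{-1/2},J/\rho\}$. On $\Pi$ we have $[U_v]=J'\le\gamma Y_v$. If this inequality holds for the children of $v$, then
$$[U_v]\le\varphi_c\Big(\gamma\sum_{v\to w}Y_w\Big)\le\gamma Y_v .$$
Induction, Lemma 3.1 and (13) give $[\log p^\tau_{\Pi,J'}]\le\gamma\operatorname{cap}(\Pi)$.

For $\tau=+$, every $U_v$ lies in $\mathcal A$. Let $C$ be the constant of Theorem 3.3, and put $\gamma'=\min\{C^{-1/2},J'/\rho\}$. The same induction, with the inequalities reversed, gives $a(U_v)\ge\gamma'Y_v$. Thus $U=\sum_{o\to w}U_w$ lies in $\mathcal A$ and satisfies $a(U)\ge\gamma'\operatorname{cap}(\Pi)$. The bound on $m(U)$ in Theorem 3.3 finishes the proof. ∎

*Proof of Theorem 3.5.* Suppose that condition 3 holds. Then $\inf_\Pi\operatorname{cap}(\Pi)>0$, so Theorem 3.4 gives
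$$\inf_\Pi\int y_1\,p^+_{\Pi,J'}>0\qquad\text{for every }J'\in(0,J].$$
This implies condition 2.

Now take $J'=J$ and let $\Pi=\Pi_n$ be the $n$-th level. The spin space is compact and the interaction is continuous, so a subsequence of the finite-volume measures converges to a Gibbs measure. Its root spin has nonzero mean. Its image under $s\mapsto-s$ is therefore a different Gibbs measure, which proves condition 1.

Suppose instead that condition 3 fails. Then $\operatorname{cap}(\Pi_n)\to0$. Otherwise, a subsequential pointwise limit of the minimizing flows would have finite energy by Fatou's lemma. By Theorem 3.4,
$$\sup_\tau\|p^\tau_{\Pi_n,J}-1\|_\infty\to0,\tag{14}$$
so condition 2 fails.

The subtree of descendants of any vertex also carries no flow of finite energy, since such a flow would extend to $T$. Hence (14) holds for each of these subtrees.

Fix $k$, and condition any Gibbs measure on all spins at depth at least $n>k$. The conditional law of the spins at depth at most $k$ is the free-boundary law on that finite tree, reweighted by $\prod_{|v|=k}p_v(s_v)$. Here $p_v$ is the root density of the subtree at $v$. This finite product tends to $1$ as $n\to\infty$, uniformly in the spins and in the conditioning.

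Every Gibbs measure therefore has the free-boundary law on the first $k$ levels, for every $k$. The Gibbs measure is unique, and condition 1 fails. ∎
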